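\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{note}{Note}
\newtheorem{property}{Property}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\Reals}{\mathbf{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\spr}{\text{spr}}

\begin{document}

\title{Sharp Limits of Cut and Spectral Bounds\\ for Push-and-Pull Gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time needed to compute a separable function by gossip is governed by
the time needed to spread information. Mosk-Aoyama and Shah bounded the
latter using the conductance of the doubly stochastic matrix that selects
communication partners. On $n$ nodes, with failure probability $1/n$,
their bound can be too large by a factor of order $n$. This paper
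determines how much of that loss can be removed by using all the cut
weights, or the whole Laplacian quadratic form. The bounds considered are
those that, like the conductance bound, are monotone in these data and
scale inversely with them.

In the worst case over connected doubly stochastic matrices, the best cut
bound loses a factor $\Theta(n/\log^2 n)$, and the best spectral bound
loses $\Theta(\sqrt{n/\log n})$. For bounds based on the $p$th power
energy, the loss is $\Theta((n/\log n)^{1/p})$ for fixed $1<p\le 2$. It
stays at $\sqrt n$, up to logarithmic factors, for every fixed $p>2$. The
lower bounds come from pairs of weighted networks with almost equal
energies and very different spreading times. The results hold for
push-and-pull gossip in both the synchronous and the asynchronous time
model.
\end{abstract}

\section{Introduction}

Nodes in a sensor or peer-to-peer network often have to aggregate their
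data without a coordinator. Mosk-Aoyama and Shah \cite{ms} showed that
they can estimate a separable function, that is, a sum of positive local
terms, by spreading minima of exponential random variables. The topology
enters their analysis at one point. If node $i$ contacts node $j$ with
probability $P_{ij}$, where $P$ is doubly stochastic with conductance
$\Phi(P)$, then all messages reach all nodes in time $O(\log n/\Phi(P))$
with probability at least $1-1/n$.

On a particular network this estimate can be poor. On a balanced binary
tree it gives $n\log n$, while the true order is $\log n$. A natural
remedy is to use more information about $P$. Conductance records one cut,
and one could use them all. One could also use the Laplacian quadratic
form, which governs iterative averaging and determines every eigenvalue
and effective resistance. Beyond that are the energies
$\sum_{i,j}P_{ij}|f_i-f_j|^p$, which become more informative as $p$ grows.

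We ask how far these remedies can go. We consider upper bounds on the
spreading time, at failure probability $1/n$, that hold for all connected
doubly stochastic matrices, are monotone in one of these energies, and
scale inversely with it. The {\em slack} of such a bound is the largest
factor by which it exceeds the true time on $n$ nodes. For fixed $p$, the
answer is as follows.

\begin{center}
\begin{tabular}{l|l}
Information used & Slack \\ \hline
The conductance bound of \cite{ms} & $\Theta(n)$ \\
All cuts ($p=1$), best bound & $\Theta(n/\log^2 n)$ \\
Energy with $1<p<2$, best bound & $\Theta((n/\log n)^{1/p})$ \\
The Laplacian ($p=2$), best bound & $\Theta(\sqrt{n/\log n})$ \\
Energy with $p>2$, best bound & $\sqrt n$, up to logarithmic factors
\end{tabular}
\end{center}

\noindent
Thus all the cuts together improve on the worst case of the conductance
bound by a factor of only $\log^2 n$. The Laplacian halves the exponent,
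and no higher power lowers it further.

The lower bounds use a chain of bundles of parallel paths. A wide bundle
has a large energy, but a message crosses it hardly faster than it crosses
one of its paths. Shortcuts can therefore be added that barely change the
energy and greatly speed up the gossip. For the matching upper bounds, we
view the arrival times of a message as a function on the nodes. We control
its energy by the lifetimes of the bridges in the graph of past contacts.

\subsection{Related work}

For uniform gossip on an arbitrary graph, Chierichetti, Giakkoupis,
Lattanzi, and Panconesi \cite{cglp} proved a bound of $O(\log n/\Phi)$,
with $\Phi$ the conductance of the graph, and showed that it is tight as a
function of $n$ and $\Phi$. That leaves open what richer information can
achieve. Sauerwald \cite{sauerwald} gave bounds based on the mixing time
and on the edge expansion of sets of each size. Our upper bound in terms
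of cuts is a routine refinement of this kind; what we add is its
optimality and its exact slack. Bounds based on vertex expansion
\cite{giak} or weak conductance \cite{cs} use other information, and our
limits are not claimed for them.

The closest earlier results concern effective resistance. Asynchronous
gossip is first passage percolation with exponential edge lengths, and
Lyons, Pemantle, and Peres \cite{lpp} proved that the expected passage time
between two nodes is at least their effective resistance. Even et al.
\cite{even} gave an accelerated asynchronous averaging algorithm. Since
averaging cannot outrun information, their Theorem 5 implies a spreading
time of $O(\sqrt{R/\lambda}\,\log n)$, where $R$ is the largest effective
resistance and $\lambda\ge 1/(nR)$ is the spectral gap. Together, these
two results already give a spectral bound with slack $O(\sqrt n\log n)$.
We reduce this to the exact order. I know of no earlier determination of
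the slack for any $p$.

On the side of examples, Filtser, Kapralov, and Nouri \cite{fkn} determined,
up to logarithmic factors, how much a spectral sparsifier of an unweighted
graph can distort hop distances. Hop distances do not determine the time
of gossip. Our slow network is a version, with longer paths, of the string
of diamonds that Acan, Collevecchio, Mehrabian, and Wormald \cite{acmw}
used to separate the two time models. Our comparison of the time models
follows ideas of Angel, Mehrabian, and Peres \cite{amp}. Aldous
\cite{aldous} studied the concentration of passage times on general
weighted graphs, and Lemma \ref{lem:scale} below is a relative of the
identity underlying his analysis.

\subsection{Organization}

Section \ref{sec:prelim} defines the class of bounds and states the
results. Section \ref{sec:pairs} constructs the pairs of networks. Section
\ref{sec:spread} proves the bounds that match them. Section \ref{sec:every}
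gives two constructions that start from an arbitrary network. Section
\ref{sec:appl} returns to conductance, separable functions, and averaging,
and Section \ref{sec:conc} lists what remains open.

\section{Preliminaries and Results}
\label{sec:prelim}

Let $V=\{1,\dots,n\}$, with $n\ge4$. A {\em gossip matrix} is an
irreducible doubly stochastic $n\times n$ matrix $P$. In the algorithm
SPREAD($P$) of \cite{ms}, every node starts with one message. An active
node $i$ contacts $j$ with probability $P_{ij}$, and the two exchange all
the messages they hold.

The {\em weight} of a pair $\{i,j\}$ is $w_{ij}=P_{ij}+P_{ji}$. The
weights at a node sum to at most $2$. Conversely, any connected system of
weights with this property comes from the symmetric gossip matrix with
off-diagonal entries $w_{ij}/2$. We write
\[
w(S)=\sum_{i\in S,\,j\notin S}w_{ij},\qquad
\gamma=\min_{\emptyset\ne S\ne V}w(S),\qquad
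\Phi(P)=\min_{0<|S|\le n/2}\frac{w(S)}{2|S|}.
\]

\noindent{\bf Time model.} In the {\em asynchronous} model, the nodes
become active at the times of independent Poisson processes of rate $1$.
The contacts of the pair $\{i,j\}$ then form a Poisson process of rate
$w_{ij}$. In the {\em synchronous} model, every node is active once in each
slot, and a message received in one slot can be forwarded from the next.

\begin{definition}
Let $\sigma_s$ be the first time at which every node holds the message of
$s$. The spreading time is
\[
T^{\spr}_P(\delta)=\inf\{t:\Pr(\max_s\sigma_s>t)\le\delta\}.
\]
We abbreviate $T(P)=T^{\spr}_P(1/n)$.
\end{definition}

If $X$ is a sum of independent exponential variables with rates at least
$\kappa$, then $E[e^{\kappa X/2}]\le e^{\kappa E[X]}$, because
$(1-u)^{-1}\le e^{2u}$ on $[0,1/2]$. Hence
\begin{equation}
\Pr(X>2E[X]+2a/\kappa)\le e^{-a}.
\label{e:chernoff}
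\end{equation}
The next lemma lets us prove upper bounds in the asynchronous model only.

\begin{lemma}
\label{lem:sync}
Suppose that $\Pr(\sigma_s>t)\le\delta/(2n)$ for every $s$ in the
asynchronous model. Then $T^{\spr}_P(\delta)\le13t+\ln(2n/\delta)$ in both
models.
\end{lemma}

\begin{IEEEproof}
The asynchronous case is a union bound. For the synchronous case, give each
node $i$ a sequence of targets drawn from row $i$ of $P$, and a rate $1$
Poisson process $C_{i,1}<C_{i,2}<\cdots$. Let $A_{ij}$ be the position of
the first $j$ in the sequence, and let $Z_{ij}$ be exponential with rate
$P_{ji}$. All these choices are independent. Form two arcs from $i$ to
$j\ne i$, each with a real length and an integer length. The push arc has
lengths $C_{i,A_{ij}}$ and $A_{ij}$. The pull arc has lengths $Z_{ij}$ and
$\lceil Z_{ij}\rceil$. Arcs of infinite length are omitted.

The real lengths are independent exponential variables with rates $P_{ij}$
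and $P_{ji}$. Real distances from $s$ are therefore distributed as the
asynchronous arrival times. Integer distances from $s$ are the arrival
times of the following slotted process. When the informed set is $S$, each
node of $S$ pushes to a random target, and each $j\notin S$ independently
pulls the message with probability $1-\exp(-\sum_{i\in S}P_{ji})$. In the
synchronous algorithm this probability is $\sum_{i\in S}P_{ji}$, which is
no smaller. Since a step of the algorithm is monotone in $S$, the
algorithm stochastically dominates the slotted process.

For an arc or a path, let $W$ be its integer length minus $13$ times its
real length. For the push arc and the pull arc, respectively,
\[
E[e^W]\le P_{ij}\sum_{r\ge1}(e/14)^r\le P_{ij}/4,
\qquad
E[e^W]\le eP_{ji}/12\le P_{ji}/4 .
\]
As $P$ is doubly stochastic, these expectations sum to at most $1/2$ over
the arcs leaving a node. The arcs of a simple path leave distinct nodes,
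so they are independent. The sum of $E[e^W]$ over nonempty simple paths
from $s$ is thus at most $\sum_{r\ge1}2^{-r}=1$. By Markov's inequality,
all these paths have $W\le\ln(2n/\delta)$, except with probability
$\delta/(2n)$. A union bound over $s$ finishes the proof.
\end{IEEEproof}

For $p\ge1$ and $f\in\Reals^n$, the {\em $p$-energy} is
\[
\En_p^P(f)=\sum_{i<j}w_{ij}|f_i-f_j|^p .
\]
We omit $P$ when it is clear. An inequality between energies means that
it holds for all $f$. Since $\En_1(f)=\int w(\{i:f_i>y\})\,dy$, comparing
$1$-energies is the same as comparing all cuts. The $2$-energy is the
Laplacian quadratic form.

\begin{definition}
\label{def:bound}
Fix a time model. A real function $B$ of a gossip matrix is a
{\em $p$-bound} if
\begin{enumerate}
\item[(i)] $T(P)\le B(P)$ for all $P$, and
\item[(ii)] $B(Q)\le B(P)/\rho$ whenever $P$ and $Q$ have the same size,
$\rho>0$, and $\En_p^Q\ge\rho\,\En_p^P$.
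\end{enumerate}
A $1$-bound is a {\em cut bound}, and a $2$-bound is a {\em spectral
bound}. The {\em slack} of $B$ is the supremum of $B(P)/T(P)$ over gossip
matrices on $n$ nodes.
\end{definition}

\noindent{\bf Goal.} We seek the least possible slack of a $p$-bound.

\begin{note}
Some condition like (ii) is needed, because the exact values of $\En_p$
determine all the weights. Condition (ii) says that a bound treats
energies as rates. The bound $O(\log n/\Phi(P))$ of \cite{ms} is a cut
bound. Our lower bounds on the slack use (ii) only to ensure that $B$
changes by a bounded factor when the energy changes by a factor close to
$1$.
\end{note}

\subsection{Our contribution}

The classes of $p$-bounds grow with $p$. This follows from a classical
integral representation of the kind used by Schoenberg \cite{schoenberg}.

\begin{property}
\label{p:nested}
Let $1\le q<p$. If $\En_p^Q\ge\rho\,\En_p^P$, then
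$\En_q^Q\ge\rho\,\En_q^P$. Hence every $q$-bound is a $p$-bound.
\end{property}

\begin{IEEEproof}
The integral of $|\cos(\xi a+\phi)-\cos(\xi b+\phi)|^p$ over
$\phi\in[0,2\pi]$ is a positive constant times $|\sin(\xi(a-b)/2)|^p$.
Integrating this against $\xi^{-1-q}d\xi$ over $(0,\infty)$ gives a
positive constant times $|a-b|^q$. The constant is finite since $0<q<p$.
Now apply the hypothesis to the vectors $(\cos(\xi f_i+\phi))_{i\in V}$
and integrate.
\end{IEEEproof}

The main construction gives networks with almost equal energies whose
spreading times differ by the factor
\[
\Gamma_p(n)=
\begin{cases}
n/\log^2 n, & p=1,\\
(n/\log n)^{1/p}, & 1<p\le2,\\
(n/\log^{p-1}n)^{1/2}, & p>2.
\end{cases}
\]

\begin{theorem}
\label{thm:pairs}
Fix $p\ge1$ and $\eta>0$. For all sufficiently large $n$, there are
symmetric gossip matrices $P$ and $Q$ on $n$ nodes such that
\[
\En_p^P\le\En_p^Q\le(1+\eta)\En_p^P
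\qquad\text{and}\qquad
T(P)=\Omega\big(\Gamma_p(n)\,T(Q)\big).
\]
\end{theorem}

To match these examples we use two parameters,
\[
H=\max\sum_{k=1}^{n-1}\frac1{w(S_k)},
\qquad
R_p=\max_{f}\frac{(\max_if_i-\min_if_i)^p}{\En_p(f)} .
\]
The first maximum is over chains $S_1\subset\dots\subset S_{n-1}$ with
$|S_k|=k$, and the second is over nonconstant $f$. We have $R_1=1/\gamma$,
and $R_2$ is the largest effective resistance between two nodes. Indicator
vectors show that $R_p\ge1/\gamma\ge1/2$.

\begin{theorem}
\label{thm:bounds}
For every gossip matrix $P$ and every $\delta\in(0,1)$,
\begin{align}
T_P^{\spr}(\delta)&=O\big(H+\gamma^{-1}\log(n/\delta)\big),
\label{e:upcut}\\
T_P^{\spr}(\delta)&=O\Big(\big(nR_p/\gamma^{p-1}\big)^{1/p}
+R_p\log(n/\delta)\Big) &&(1<p\le2).
\label{e:upp}
\end{align}
In the other direction,
\begin{align}
T(P)&=\Omega\big(R_p\log^{2-p}n\big) &&(1\le p\le2),
\label{e:lowp}\\
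T(P)&=\Omega\big(H\,n^{-1}\log^2n\big).
\label{e:lowcut}
\end{align}
\end{theorem}

\begin{corollary}
\label{cor:slack}
For fixed $p\in[1,2]$, the least slack of a $p$-bound is
$\Theta(\Gamma_p(n))$. For fixed $p>2$, it is $\Omega(\Gamma_p(n))$ and
$O(\sqrt{n/\log n})$.
\end{corollary}

Slack is a worst-case measure. Two of the estimates in Theorem
\ref{thm:bounds} are also optimal, or nearly so, on every single network.

\begin{theorem}
\label{thm:every}
Let $P$ be any gossip matrix.
\begin{enumerate}
\item[(a)] Every cut bound satisfies $B(P)=\Omega(H+\gamma^{-1}\log n)$.
\item[(b)] For fixed $p\ge1$ and $\eta>0$, there is a symmetric gossip
matrix $Q$, possibly using new edges, with
$(1+\eta)^{-1}\En_p^P\le\En_p^Q\le\En_p^P$ and $T(Q)=O(R_p\log^2n)$.
\end{enumerate}
\end{theorem}

\noindent
By (a), the estimate \eqref{e:upcut} at $\delta=1/n$ is the smallest cut
bound, up to a constant factor. By (b), a lower bound that is stable under
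small changes of $\En_p$ can exceed \eqref{e:lowp} by at most a factor
$O(\log^pn)$ on any network.

\begin{note}
All these results hold in both time models. The constants in Theorem
\ref{thm:bounds} and Theorem \ref{thm:every}(a) are absolute. Elsewhere
they may depend on $p$ and $\eta$.
\end{note}

\noindent{\bf A comparison.} For $p=2$, Theorem \ref{thm:bounds} places
$T(P)$ between constant multiples of $R_2+\gamma^{-1}\log n$ and
$\sqrt{nR_2/\gamma}+R_2\log n$. The upper estimate is a converse to the
resistance bound of \cite{lpp}. It involves neither the degrees of the
graph nor its smallest weight.

\section{Networks with Almost Equal Energies}
\label{sec:pairs}

In this section we prove Theorem \ref{thm:pairs}. Let
$L=\lceil\log_2n\rceil$. For an integer $J\ge0$, put $m=2^JL$, and define
$c_0,\dots,c_J$ as follows. If $p\le2$, all of them equal $1$. If $p>2$,
then $c_0=2^J$ and the others are $0$. Let
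\begin{equation}
k=\Big\lceil\eta^{-1}\sum_{j=0}^Jc_j(2^jL)^{p-1}\Big\rceil .
\label{e:k}
\end{equation}
Choose the largest $J$ for which $mkL<n$. It exists when $n$ is large.
Increasing $J$ by one doubles $m$ and at most triples $k$, so
$mkL\ge n/6$. By \eqref{e:k}, $k$ is $O(L)$ for $p=1$, is $O(m^{p-1})$ for
$1<p\le2$, and is $O(mL^{p-2})$ for $p>2$. In each case,
\begin{equation}
m=\Omega(\Gamma_p(n)).
\label{e:m}
\end{equation}

The slow network $G$ has {\em hubs} numbered $0,\dots,m$. Consecutive hubs
are joined by $k$ internally disjoint paths of $L$ edges each. This uses
$m+1+mk(L-1)\le n$ nodes, and the remaining nodes are attached to hub $0$
as leaves. Every edge of $G$ has weight $1$.

The fast network $G'$ is $G$ together with {\em shortcuts}. For each level
$j$ with $c_j>0$, a shortcut of weight $c_j$ joins every two hubs whose
numbers are consecutive multiples of $2^j$.

Let $D$ be the largest weighted degree of $G'$. Divide the weights of both
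networks by $D$, and let $P$ and $Q$ be the resulting symmetric gossip
matrices.

\begin{lemma}
\label{lem:energy}
$\En_p^P\le\En_p^Q\le(1+\eta)\En_p^P$.
\end{lemma}

\begin{IEEEproof}
The first inequality is immediate. Let $\{u,v\}$ be a shortcut of level
$j$. The edges of $G$ between $u$ and $v$ split into $k$ paths of $2^jL$
edges. Applying H\"older's inequality to each path and averaging gives
\[
|f_u-f_v|^p\le\frac{(2^jL)^{p-1}}k\sum_{\{a,b\}}|f_a-f_b|^p,
\]
where the sum is over those edges. Distinct shortcuts of one level span
disjoint sets of edges. Level $j$ therefore adds at most
$c_j(2^jL)^{p-1}k^{-1}\En_p^P(f)$ to the energy. By \eqref{e:k}, these
coefficients sum to at most $\eta$.
\end{IEEEproof}

\begin{lemma}
\label{lem:slow}
Under SPREAD($P$), in either time model, hub $m$ holds the message of hub
$0$ at time $t=DmL/(8e)$ with probability at most $1/4$.
\end{lemma}

\begin{IEEEproof}
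The message must follow a simple path whose edges have contacts at
strictly increasing times. There are $k^m$ simple paths between the two
hubs, each with $mL$ edges. For a given path, the expected number of such
sequences of contacts up to time $t$ is at most $(t/D)^{mL}/(mL)!$ in
either model. Since $k\le n\le2^L$, the probability is at most
\[
k^m\frac{(t/D)^{mL}}{(mL)!}\le\Big(\frac{2et}{DmL}\Big)^{mL}\le\frac14 .
\]
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:pairs}}

Lemma \ref{lem:slow} gives $T(P)=\Omega(DmL)$. By \eqref{e:m} and Lemma
\ref{lem:energy}, it remains to show that $T(Q)=O(DL)$.

Every node is within $L$ edges of a hub. If $p\le2$, any hub reaches hub
$0$ using at most one shortcut of each level $j<J$, followed by at most
$L$ shortcuts of level $J$. Here $J<L$. If $p>2$, it does so using at most
$m$ shortcuts of weight $2^J=m/L$. Hence any two nodes of $G'$ are joined
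by a path whose weights are at least $1$ and whose inverse weights sum to
at most $6L$.

In the asynchronous model, the time to traverse this path is dominated by
a sum of independent exponential variables with rates at least $1/D$ and
total mean at most $6DL$. By \eqref{e:chernoff}, it exceeds
$12DL+8D\ln n$ with probability at most $n^{-4}$. A union bound over
destinations and Lemma \ref{lem:sync} give $T(Q)=O(DL)$ in both models.
This proves Theorem \ref{thm:pairs}.

\section{Information Spreading}
\label{sec:spread}

This section proves Theorem \ref{thm:bounds} and Corollary
\ref{cor:slack}. We follow the message of one source $s$, call a node
{\em informed} once it holds that message, and write $\sigma=\sigma_s$.

\subsection{Upper bounds}

By Lemma \ref{lem:sync}, we may work in the asynchronous model. Its
additive term is absorbed because $R_p\ge1/\gamma\ge1/2$.

Given the order in which the nodes are informed, $\sigma$ is a sum of
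independent exponential variables whose rates are the cut weights along a
chain. By \eqref{e:chernoff}, $\Pr(\sigma>2H+2a/\gamma)\le e^{-a}$. Taking
$a=\ln(2n/\delta)$ proves \eqref{e:upcut}.

For \eqref{e:upp}, we represent arrival times as distances. A {\em link}
$z=(\{i,j\},x)$ is an edge between $i$ and $j$ of length $x>0$. Let
$\omega$ be a Poisson process of links whose intensity $\mu$ is
$w_{ij}\,dx$ on the pair $\{i,j\}$. Let $\tau_i$ be the distance from $s$
to $i$ in $\omega$. We say that $z$ {\em fires} at time
$\min(\tau_i,\tau_j)+x$.

Reveal the links in the order in which they fire, as in Dijkstra's
algorithm. The unrevealed links always form a Poisson process, so each
pair with an endpoint already reached fires at rate $w_{ij}$, independently
of the past. The firings thus have the law of the contacts that involve an
informed node. We may therefore take $\tau_i$ as the arrival time at $i$,
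and $\sigma=\max_i\tau_i$.

We use the Mecke formula \cite[Theorem 4.1]{lp}: for measurable $F\ge0$,
\begin{equation}
E\Big[\int F(z,\omega+z)\,\mu(dz)\Big]
=E\Big[\sum_{z\in\omega}F(z,\omega)\Big].
\label{e:mecke}
\end{equation}
Firing times are almost surely distinct. By \eqref{e:mecke}, the same is
true in $\omega+z$ for almost every $(z,\omega)$.

Let $M_t$ be the connected multigraph formed by the nodes informed and the
links fired up to time $t$. Let $b_t$ be its number of bridges. Deleting
the bridges leaves $b_t+1$ components, which we call {\em blocks}. Let
$\ell(z,\omega)$ be the length of time for which $z$ is a bridge. It is
zero except for the $n-1$ links that inform a new node. Finally, let
$\zeta$ be the first time at which $V$ is a single block, and put
\begin{equation}
Y=\int_0^\zeta(b_t+1)\,dt\;\ge\;\sigma+\sum_{z\in\omega}\ell(z,\omega).
\label{e:Y}
\end{equation}

\begin{lemma}
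\label{lem:bridges}
$E[e^{\gamma Y/4}]\le4^n$.
\end{lemma}

\begin{IEEEproof}
Call a firing {\em effective} unless both its endpoints lie in one block.
Only effective firings change the blocks. Each of them either informs a
node, which adds one block, or merges two or more blocks. There are
therefore at most $2(n-1)$ of them.

Before time $\zeta$, every block is a proper subset of $V$ and has cut
weight at least $\gamma$. A pair leaves at most two blocks, so effective
firings occur at rate at least $\gamma(b_t+1)/2$. Conditionally on the
past, the wait for the next one thus contributes to $\gamma Y/2$ an amount
dominated by an exponential variable $X$ of rate $1$. Since
$E[e^{X/2}]=2$, the lemma follows.
\end{IEEEproof}

For a link $z=(\{i,j\},x)$, define its {\em gain} by
$g(z,\omega)=\max(0,|\tau_i-\tau_j|-x)$. This is the amount by which adding
$z$ advances the arrival at its later endpoint. Integrating over $x$, we
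get, for $1<p\le2$,
\begin{equation}
\int g(z,\omega)^{p-1}\mu(dz)=\frac{\En_p(\tau)}p\ge\frac{\sigma^p}{2R_p}.
\label{e:gain}
\end{equation}
The key fact is that a link with a large gain remains a bridge for a long
time.

\begin{lemma}
\label{lem:gain}
For almost every $(z,\omega)$, $g(z,\omega)\le2\ell(z,\omega+z)$.
\end{lemma}

\begin{IEEEproof}
We may assume that $t_0=\tau_i+x<\tau_j$. Consider the process defined by
$\omega+z$, with arrival times $\tau^+$. In it, $z$ informs $j$ at time
$t_0$. It stops being a bridge at time $t_0+\ell$, when a link
$(\{a,b\},y)$ of $\omega$ fires between two informed nodes, with $a$ on the
side of $s$ and $b$ on the side of $j$. Thus
\[
\min(\tau_a^+,\tau_b^+)+y=t_0+\ell,\qquad
\max(\tau_a^+,\tau_b^+)\le t_0+\ell .
\]
The path that informed $a$ avoids $z$ and has length $\tau_a^+$. The path
that informed $b$ crosses $z$, and its part from $j$ to $b$ has length
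$\tau_b^+-t_0$. Joining these two pieces through $\{a,b\}$ gives a route
from $s$ to $j$ in $\omega$. Hence
$\tau_j\le\tau_a^++y+\tau_b^+-t_0\le t_0+2\ell$.
\end{IEEEproof}

These two lemmas already bound the expected energy of $\tau$. To obtain a
tail bound without losing a logarithm, we also need to control the effect
of one added link on $\sigma$. Write $\sigma^+=\sigma(\omega+z)\le\sigma$,
and set
\[
\theta=\frac1{8R_p}\le\frac\gamma8,\qquad \psi(t)=t^{p-1}e^{\theta t}.
\]
The moments of $\sigma$ and $Y$ used below are finite by \eqref{e:Y} and
Lemma \ref{lem:bridges}.

\begin{lemma}
\label{lem:scale}
$E\big[\int(\psi(\sigma)-\psi(\sigma^+))\,\mu(dz)\big]
\le E[\sigma\psi'(\sigma)]$.
\end{lemma}

\begin{IEEEproof}
Add to $\omega$ an independent Poisson process of intensity $h\mu$. The
result has the law of $\omega$ with all lengths divided by $1+h$. Since
$t\psi'(t)$ is increasing, the expected decrease in $\psi(\sigma)$ is
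\[
E[\psi(\sigma)-\psi(\sigma/(1+h))]\le hE[\sigma\psi'(\sigma)].
\]
Given $\omega$, only links shorter than $\sigma$ can matter. Their total
$\mu$-measure is $K=\sigma\sum_{i<j}w_{ij}$. The decrease is never
negative, and the event that exactly one such link is added contributes
$he^{-hK}\int(\psi(\sigma)-\psi(\sigma^+))\,\mu(dz)$ to its conditional
expectation. Divide by $h$, let $h\downarrow0$, and apply monotone
convergence.
\end{IEEEproof}

We now prove \eqref{e:upp}. Since $g\le\sigma$, Lemma \ref{lem:gain} gives
\begin{align*}
e^{\theta\sigma}g^{p-1}
&\le e^{\theta\sigma^+}\big(2\ell(z,\omega+z)\big)^{p-1}
+(e^{\theta\sigma}-e^{\theta\sigma^+})\sigma^{p-1}\\
&\le e^{\theta\sigma^+}\big(2\ell(z,\omega+z)\big)^{p-1}
+\psi(\sigma)-\psi(\sigma^+).
\end{align*}
Integrate over $z$ and take expectations. Write
$E_\theta[X]=E[Xe^{\theta\sigma}]/E[e^{\theta\sigma}]$. Using
\eqref{e:gain} on the left, and \eqref{e:mecke} and Lemma \ref{lem:scale}
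on the right, we obtain
\[
\frac{E_\theta[\sigma^p]}{2R_p}
\le E_\theta\Big[\sum_{z\in\omega}\big(2\ell(z,\omega)\big)^{p-1}
+\sigma^{p-1}\Big]+\theta E_\theta[\sigma^p].
\]
The first bracket on the right has at most $n$ nonzero terms. By
\eqref{e:Y} and the concavity of $t^{p-1}$,
\begin{equation}
\frac{3E_\theta[\sigma^p]}{8R_p}\le n^{2-p}\big(2E_\theta[Y]\big)^{p-1}.
\label{e:tilt}
\end{equation}
Since $0\le\theta\sigma\le\gamma Y/8$, Jensen's inequality and Lemma
\ref{lem:bridges} give
\[
e^{\gamma E_\theta[Y]/8}\le E_\theta[e^{\gamma Y/8}]
\le E[e^{\gamma Y/4}]\le4^n .
\]
So $E_\theta[Y]\le12n/\gamma$, and \eqref{e:tilt} yields
$E_\theta[\sigma]\le t^*$, where $t^*=(64nR_p/\gamma^{p-1})^{1/p}$.
Jensen's inequality also gives
$1/E[e^{\theta\sigma}]=E_\theta[e^{-\theta\sigma}]\ge e^{-\theta t^*}$. By
Markov's inequality,
\[
\Pr(\sigma>t^*+8R_pa)\le e^{-a}.
\]
Taking $a=\ln(2n/\delta)$ and applying Lemma \ref{lem:sync} proves
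\eqref{e:upp}.

\subsection{Lower bounds}

We begin with a form of the resistance bound of \cite{lpp} that holds in
both time models.

\begin{lemma}
\label{lem:lpp}
Suppose that every node informed at time $0$ has $f_i=0$. Then the
probability $q$ that some node with $f_i=1$ is informed by time $t$ is at
most $2t\,\En_2(f)$.
\end{lemma}

\begin{IEEEproof}
For a pair $e$ of positive weight, let $X_e$ be the time from the moment
one of its endpoints is first informed until its next contact. In both
models, $\Pr(X_e\le x)\le w_ex$.

If a node with $f_i=1$ is informed by time $t$, choose one and trace its
first receipt of the message back to the initial set. This gives a path
$\pi$ with $\sum_{e\in\pi}X_e\le t$. Otherwise let $\pi$ be empty. With
$q_e=\Pr(e\in\pi)$,
\[
qt\ge\sum_eE[X_e1_{\{e\in\pi\}}]
\ge\sum_e\int_0^{q_e/w_e}(q_e-w_ex)\,dx=\sum_e\frac{q_e^2}{2w_e}.
\]
The function $f$ changes by $1$ along a nonempty $\pi$. By the
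Cauchy--Schwarz inequality,
\[
q\le\sum_{e=\{i,j\}}q_e|f_i-f_j|\le\sqrt{2qt\,\En_2(f)},
\]
which proves the lemma.
\end{IEEEproof}

To prove \eqref{e:lowp}, we hold the message back in logarithmically many
consecutive layers. Choose $f$ with minimum $0$, maximum $1$, and
$\En_p(f)=1/R_p$. Let the source have $f_s=0$. Put
$N=\lfloor\log_2n\rfloor\ge2$, and for $0\le j<N$ let
$f^{(j)}=\min(1,\max(0,Nf-j))$.

For any two nodes $a,b$, the numbers $|f^{(j)}_a-f^{(j)}_b|$ are at most
$1$ and sum to $N|f_a-f_b|$. As $1\le p\le2$,
\[
\sum_j\En_2(f^{(j)})\le\sum_j\En_p(f^{(j)})\le N^p/R_p .
\]
So there are $\lceil N/2\rceil$ indices $j$ with
$\En_2(f^{(j)})\le2N^{p-1}/R_p$. Let $t_0=R_p/(8N^{p-1})$, and take one of
these indices. If all informed nodes have $f_i\le j/N$, then by Lemma
\ref{lem:lpp}, with probability at least $1/2$, all informed nodes have
$f_i<(j+1)/N$ after a further time $t_0$.

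Apply this to the chosen indices in increasing order, using the Markov
property. With probability at least $2^{-\lceil N/2\rceil}>1/n$, no node
with $f_i=1$ is informed at time $\lceil N/2\rceil t_0$. This proves
\eqref{e:lowp} in the asynchronous model.

In the synchronous model with $t_0\ge1$, use $\lfloor t_0\rfloor\ge t_0/2$
in place of $t_0$. If $t_0<1$, then $R_pN^{2-p}<8N$, and it suffices to
show that $T(P)=\Omega(\log n)$. In one slot, an informed set $S$ gains at
most $w(S)\le2|S|$ nodes in expectation. Hence $3^{T(P)}\ge n-1$, as
required.

For \eqref{e:lowcut}, we show that a long chain of small cuts forces a
large resistance, even when single edges cross many of the cuts.

\begin{lemma}
\label{lem:chain}
If there are $k$ distinct nested nonempty proper subsets of $V$, each of
cut weight at most $c$, then $R_2\ge\ln^2(k+1)/(56c)$.
\end{lemma}

\begin{IEEEproof}
Let $x_i$ be the number of these sets that omit $i$. The vector $x$ takes
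every value in $\{0,\dots,k\}$, and $\En_1(x)\le kc$. For
$a\in\{0,\dots,k\}$, let $f_i^a=\ln(1+|x_i-a|)$. The minimum of $f^a$ is
$0$, and its maximum is at least $\ln(1+k/2)\ge\frac12\ln(k+1)$.

Fix $i,j$, and let $d=|x_i-x_j|$. If $a$ is at distance $r$ from the nearer
of $x_i$ and $x_j$, then $|f^a_i-f^a_j|\le\ln(1+d/(1+r))$. At most four
values of $a$ have a given $r$. Therefore
\[
\sum_a(f_i^a-f_j^a)^2\le4\int_0^\infty\ln^2(1+d/u)\,du
=\frac{4\pi^2}3d\le14d .
\]
It follows that $\sum_a\En_2(f^a)\le14kc$, so some $a$ has
$\En_2(f^a)\le14c$. This vector proves the lemma.
\end{IEEEproof}

By Lemma \ref{lem:chain}, the $k$th smallest cut weight in any chain is at
least $\ln^2(k+1)/(56R_2)$. Hence
\[
H\le56R_2\sum_{k=1}^{n-1}\frac1{\ln^2(k+1)}
=O\Big(\frac{nR_2}{\log^2n}\Big).
\]
Together with \eqref{e:lowp} for $p=2$, this gives \eqref{e:lowcut} and
completes the proof of Theorem \ref{thm:bounds}.

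\subsection{Proof of Corollary \ref{cor:slack}}

Let $B$ be a $p$-bound, and take $P,Q$ from Theorem \ref{thm:pairs} with
$\eta=1$. Then
\[
B(Q)\ge B(P)/2\ge T(P)/2=\Omega(\Gamma_p(n)T(Q)).
\]

Conversely, $H$ satisfies condition (ii) of Definition \ref{def:bound} for
$p=1$, and $R_p$ and $1/\gamma$ satisfy it for every $p$. With
$\delta=1/n$, the right side of \eqref{e:upcut} is therefore a cut bound,
and the right side of \eqref{e:upp} is a $p$-bound.

Write $T=T(P)$. By \eqref{e:lowp}, $1/\gamma=O(T/\log n)$ and
$R_p=O(T/\log^{2-p}n)$. Together with \eqref{e:lowcut}, the first estimate
shows that \eqref{e:upcut} has slack $O(n/\log^2n)$. For $1<p\le2$, the two
estimates give
\[
nR_p/\gamma^{p-1}=O(T^pn/\log n),\qquad R_p\log n=O(T\log n).
\]
Thus \eqref{e:upp} has slack $O((n/\log n)^{1/p})$. For $p>2$, use the
spectral bound and Property \ref{p:nested}.

\section{Constructions from an Arbitrary Network}
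\label{sec:every}

This section proves the two parts of Theorem \ref{thm:every}.

\subsection{A slow network}

Number the nodes so that the sets $S_k=\{1,\dots,k\}$ attain $H$. Let $Q$
be the path in which $\{k,k+1\}$ has weight $w(S_k)/n$. These weights are
at most $1$, so they define a gossip matrix. The triangle inequality along
the path gives $\En_1^Q\ge\En_1^P/n$.

The resistance between the ends of the path is $nH$, so $T(Q)=\Omega(nH)$
by \eqref{e:lowp}. Every cut bound therefore satisfies
$B(P)\ge B(Q)/n=\Omega(H)$. It also satisfies
$B(P)\ge T(P)=\Omega(\gamma^{-1}\log n)$. This proves (a).

\subsection{A fast network}

The next lemma places edges on an arbitrary set of nodes, within the
energy of the original network.

\begin{lemma}
\label{lem:terminals}
For every $U\subseteq V$ with $|U|\ge2$, there are weights on the pairs of
$U$ whose $p$-energy is at most $\En_p^P$, and whose sum at each node of
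$U$ is at least $1/(2^{p+1}R_p)$.
\end{lemma}

\begin{IEEEproof}
It suffices to find, for each $u\in U$, a probability vector
$(\alpha_{uv})$ on $U\setminus\{u\}$ such that
\[
\sum_{u,v}\alpha_{uv}|f_u-f_v|^p\le2^{p+1}R_p
\]
for all $f$ in the compact set $\{f:f_1=0,\ \En_p(f)=1\}$. The weights
$(\alpha_{uv}+\alpha_{vu})/(2^{p+1}R_p)$ then have both properties. By the
minimax theorem, it is enough to meet this inequality on average under an
arbitrary distribution $\nu$ on that set, with $\alpha$ depending on $\nu$.

The pseudometric $d(i,j)=(E_\nu|f_i-f_j|^p)^{1/p}$ satisfies
$\sum_{i<j}w_{ij}d(i,j)^p=1$. Let each $u$ put all its probability on a
nearest other node of $U$, and call their distance $2r_u$. The vector
$f_i^u=\max(0,r_u-d(i,u))$ equals $r_u$ at $u$ and vanishes on the rest of
$U$. Hence $r_u^p\le R_p\En_p(f^u)$.

The vectors $f^u$ have disjoint supports, since $d(u,v)\ge r_u+r_v$. For a
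pair $\{i,j\}$, at most two of the differences $|f^u_i-f^u_j|$ are thus
nonzero, and each is at most $d(i,j)$. So $\sum_u\En_p(f^u)\le2$, and
$\sum_u(2r_u)^p\le2^{p+1}R_p$.
\end{IEEEproof}

Start with $U_0=V$. While $|U_j|\ge2$, apply Lemma \ref{lem:terminals} to
$U_j$, obtaining weights $w^{(j)}$. Let $U_{j+1}$ be the smaller side of a
maximum cut of $U_j$ under these weights. Every node has at least half of
its weight across a maximum cut, so both sides are nonempty. The process
ends with a single node $o$ after at most $L=\lceil\log_2n\rceil$ steps.
Give $Q$ the weights
\[
\frac1{1+\eta}\Big(w+\frac\eta L\sum_jw^{(j)}\Big).
\]
Then $(1+\eta)^{-1}\En_p^P\le\En_p^Q\le\En_p^P$. Applied to the indicator
of a node, this shows that the weights at that node sum to at most $2$, so
$Q$ is a gossip matrix.

In the asynchronous model, a node of $U_j\setminus U_{j+1}$ has contacts
with $U_{j+1}$ at rate $\Omega(1/(LR_p))$. By \eqref{e:chernoff}, any given
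message reaches $o$ in time $O(R_pL^2)$, except with probability $n^{-4}$.
In the link representation of Section \ref{sec:spread}, arrival times are
distances in a random metric. With probability at least $1-n^{-3}$, all
nodes are within $O(R_pL^2)$ of $o$, and hence of each other. Lemma
\ref{lem:sync} now gives (b) in both models.

\section{Applications}
\label{sec:appl}

We apply the results to the conductance bound, to function computation,
and to the parameters used in the analysis of averaging.

\subsection{The conductance bound}

Since $\Phi(P)\ge\gamma/n$, the estimate \eqref{e:lowp} with $p=1$ gives
$\log n/\Phi(P)=O(nT(P))$. Now take a balanced binary tree with all weights
$1/2$. It has an edge with $\Omega(n)$ nodes on each side, so
$\Phi(P)=O(1/n)$. Its diameter is $O(\log n)$, so $T(P)=O(\log n)$ by
\eqref{e:chernoff} and Lemma \ref{lem:sync}. The conductance bound thus has
slack $\Theta(n)$. By Corollary \ref{cor:slack}, the best cut bound
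improves on this by a factor $\Theta(\log^2n)$.

\subsection{Separable functions}

Suppose that node $i$ holds $y_i\ge1$. By \cite[Theorem 1]{ms}, the
algorithm COMP, run over SPREAD($Q$), gives all nodes a $(1\pm\epsilon)$
estimate of $\sum_iy_i$ with probability at least $1-\delta$ in time
$O(\epsilon^{-2}(1+\log\delta^{-1})T_Q^{\spr}(\delta/2))$. The separation
in Theorem \ref{thm:pairs} extends to this problem, whatever algorithm is
used on the slow network.

\begin{corollary}
Fix $\epsilon\in(0,1)$, let $\delta=1/4$, and let $P,Q$ be the matrices of
Section \ref{sec:pairs}. Any algorithm for this task that communicates only
at the contacts generated by $P$ takes, on some input,
$\Omega(\Gamma_p(n))$ times as long as COMP takes with $Q$. This holds even
if it has node identities and links of unlimited capacity.
\end{corollary}

\begin{IEEEproof}
COMP with $Q$ takes time $O(DL)$. For $P$, choose two inputs that differ
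only at hub $0$ and have disjoint intervals of acceptable estimates. Run
the algorithm on both with the same random choices. By Lemma
\ref{lem:slow}, hub $m$ has the same estimate in both runs at time
$DmL/(8e)$ with probability at least $3/4$. On one of the inputs, it is
then wrong with probability at least $3/8>\delta$. Now use \eqref{e:m}.
\end{IEEEproof}

\subsection{Iterative averaging and sparsification}

The convergence guarantee for iterative averaging in \cite{bgps} depends
on the network through its spectral gap. For the pair of Theorem
\ref{thm:pairs} with $p=2$, all Laplacian eigenvalues and all effective
resistances agree to within a factor $1+\eta$. The guarantee for iterative
averaging is therefore nearly the same on both networks, while the running
times of COMP differ by $\Omega(\sqrt{n/\log n})$.

More generally, suppose that one gossip matrix is replaced by another with
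the same cuts, or the same Laplacian form, up to a constant factor, as in
graph sparsification \cite{st}. By Corollary \ref{cor:slack}, $T$ changes
by a factor $O(n/\log^2n)$ in the first case and $O(\sqrt{n/\log n})$ in
the second. Both orders are attained by deleting edges alone, since $G$ is
a subgraph of $G'$.

\section{Conclusions and Future Work}
\label{sec:conc}

For doubly stochastic push-and-pull gossip at failure probability $1/n$,
we have found the worst-case accuracy of the best cut bound and the best
spectral bound, in the sense of Definition \ref{def:bound}, up to constant
factors. For the $p$-energy, the exponent of $n$ in the loss is
$1/\min(p,2)$.

Three questions remain. For $p>2$, our upper and lower bounds on the slack
differ by a factor $\log^{(p-2)/2}n$. Our examples have hubs of large
degree, and most of their nodes rarely initiate a contact, so the answer
for uniform gossip on regular graphs may differ. Finally, Theorem
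\ref{thm:every}(a) identifies the smallest cut bound on each network, but
we have no corresponding formula for the smallest spectral bound.

\end{document}
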